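# Limits of Backward Elimination for Localizing Mean Shifts in High-Dimensional Vector Autoregressive Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Karmakar and Michailidis (2026) localize mean shifts in a $p$-dimensional Gaussian vector autoregression (VAR) of length $n$ by screening candidate dates with an information criterion. Their guarantees are for the global minimizer of the criterion, while their procedure runs greedy backward elimination. We study how far the guarantees carry over. For candidates from rolling windows of length $h$ and shift $\ell$, they carry over if $h/\ell=O(\min\{p,\log n\})$. They can fail when $h/\ell$ is of order $(\log n)^{20}$: we construct VAR(1) models that meet all the assumptions for screening, and in which backward elimination loses a change with probability tending to one.

For candidates on a regular grid of mesh $q$, we find a sharp threshold. Consider one change of size $v$ on the grid, and a VAR with bounded, geometrically decaying dependence whose autocovariances $\Gamma_i$ give $M=\sum_{i\ge1}i\operatorname{tr}\Gamma_i\asymp-p$. Let $q\to\infty$ with $q^2\log n=o(p)$, and let both regimes span a growing number of cells. If $q^2v^2\le(1-\epsilon)|M|$, then with high probability backward elimination returns either every candidate or none, whatever the penalty. If $q^2v^2\ge(1+\epsilon)|M|$, it recovers the change exactly for penalties in the usual range. If instead $M\asymp p$, then $v^2\ge C\log n$ suffices for consistency with such penalties.

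## 1 Introduction

Many procedures for multiple change points first generate too many candidate dates and then discard most of them. The discarding is often done by backward elimination, which repeatedly deletes the candidate whose removal raises the residual sum of squares least. Chan, Yau and Zhang (2014) use it for univariate autoregressions, and Safikhani and Shojaie (2022) and Bai, Safikhani and Michailidis (2023) for high-dimensional VARs. Started from a regular grid, it is bottom-up segmentation (Keogh et al., 2001; Shin, Wu and Hao, 2020), that is, the clustering method of Ward (1963) restricted to adjacent segments.

We study this step in the setting of Sun, Karmakar and Michailidis (2026), henceforth SKM, where the mean changes and the VAR dynamics do not. Their multiple-change theory assumes that an information criterion is minimized over all subsets of the candidates. Their algorithm uses backward elimination, and they leave open whether the theory applies to it. We show that it does not in general, and we identify conditions under which it does.

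Let $0=\tau_0<\tau_1<\dots<\tau_{m_0+1}=n$, with $m_0\ge1$. We observe
$$
y_t=\eta_j+e_t\quad(\tau_{j-1}<t\le\tau_j),\qquad e_t=\sum_{i=1}^dA_ie_{t-i}+\varepsilon_t=\sum_{i\ge0}\Psi_i\varepsilon_{t-i},\tag{1.1}
$$
where the VAR is stable and the $\varepsilon_t$ are independent $N(0,\mathbf I_p)$. A set of candidates cuts $\{1,\dots,n\}$ into segments. Deleting the candidate between adjacent segments $I$ and $J$ raises the residual sum of squares by the *cost*
$$
\mathcal C(I,J)=\frac{|I||J|}{|I|+|J|}\,\|\bar y_I-\bar y_J\|^2 .
$$
Backward elimination with penalty $\omega$ (SKM, Algorithm 1) deletes a candidate of least cost, and repeats until every cost exceeds $\omega$. We denote its output by $\check\tau_1<\dots<\check\tau_{\widehat m}$.

Put $\varphi(k)=k^{-1}E\|e_1+\dots+e_k\|^2$. Within a regime, merging segments of lengths $a$ and $b$ has expected cost
$$
\kappa(a,b)=\varphi(a)+\varphi(b)-\varphi(a+b).\tag{1.2}
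$$
For independent errors, $\kappa$ is constant. Under serial dependence it can vary by an amount of order $p$, while the random part of the cost is only of order $\sqrt{p\log n}$. The order of the merges is then governed by the *lengths* of the segments. If extending a segment is cheaper than starting a new one, the first segment to form keeps growing. It can cross a change one observation at a time, before any segment has formed on the other side.

Our first contribution is the exact jump size at which this happens on a regular grid (Theorem 2.1). For example, take $A_1=-\mathbf I_p/2$, one change of size $v$, and every date as a candidate. Suppose that $\log n=o(p)$ and that both regimes grow in length. The critical size is then $v^2=2p/3$, and it does not decrease as the regimes lengthen. In contrast, the signal condition of SKM holds for any fixed $v$ once the regimes are longer than $p$ by logarithmic factors. For general VARs on coarse grids, under the conditions of Corollary 2.1, the behavior is decided by the sign and size of the single number $M=\sum_{i\ge1}i\operatorname{tr}\Gamma_i$.

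Our second contribution concerns the rolling-window candidates of SKM. We prove their guarantees for backward elimination when the windows overlap moderately (Theorem 3.1). We then give a counterexample with unit shift that satisfies all their assumptions for screening (Theorem 3.2). It rests on a side effect of trimming. A window whose change falls in its trimmed margin reports the nearest admissible date, so heavily overlapping windows surround each change with consecutive candidates.

The closest work on bottom-up methods is that of Fryzlewicz (2018). He obtains consistency by forcing many merges in each pass, which limits the depth of the merge tree; Maeng, Wang and Fryzlewicz (2026) develop a bottom-up method for high-dimensional data. Our lower bound gives a Gaussian model in which the unmodified greedy tree has the largest possible depth and misses the change. Torgovitski (2015) showed that serial dependence can bias weighted CUSUM estimates when $p\to\infty$ with $n$ fixed, and Borysov, Hannig and Marron (2014) studied hierarchical clustering in growing dimension. Both exploit the concentration of squared distances, as we do. The growth process in our counterexample resembles invasion percolation on a line (Wilkinson and Willemsen, 1983).

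Section 2 treats regular grids, Section 3 treats rolling windows, and Section 4 concludes. All proofs are in the Appendix.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\Gamma_i=\operatorname{Cov}(e_t,e_{t+i})$, and $\gamma=\sum_i\|\Psi_i\|$. The jump sizes are $v_j=\|\eta_{j+1}-\eta_j\|$, with extremes $v_{\min}$ and $v_{\max}$, and $\Delta$ is the shortest regime length. We put
$$
\Lambda=\log n,\qquad w=\gamma^2\bigl(\sqrt{p\Lambda}+\Lambda\bigr).
$$
All model parameters may depend on $n$, and $a\ll b$ means $a=o(b)$.

## 2 Screening a regular grid

In this section the candidates are $q,2q,\dots,n-q$, where the mesh $q$ divides $n$ and every $\tau_j$. Thus the true changes are among the candidates. We call the initial segments *cells*.

### 2.1 Conditions on the dependence

Define
$$
\theta_k=\varphi(kq)-\varphi((k+1)q),\qquad\theta=\theta_1 .
$$
By (1.2), within a regime, a segment of $k$ cells absorbs one more cell at expected cost $\varphi(q)+\theta_k$. We consider two alternative conditions.

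**Assumption 2.1.** $\theta>0$, and $|\theta_k|\le\theta/k$ for all $k\ge1$.

**Assumption 2.2.** For some $\mu>0$ and $\nu\ge1$, we have $\mu\le-k(k+1)\theta_k/2\le\nu\mu$ for all $k\ge1$.

The first condition favors long segments and the second favors short ones. Both arise in standard models.

**Proposition 2.1.** *(i) Let $q=d=1$, and let $A_1\ne0$ be symmetric. If its eigenvalues lie in $(-1,0]$, Assumption 2.1 holds with $\theta=-\operatorname{tr}\Gamma_1$. If they lie in $[0,\rho]$ with $\rho<1$, Assumption 2.2 holds with $\mu=\operatorname{tr}\Gamma_1$ and $\nu=(1-\rho)^{-2}$.*

*(ii) If $|\operatorname{tr}\Gamma_i|\le C_0p\rho^i$ for fixed $C_0$ and $\rho<1$, then, uniformly in $k$,*
$$
-k(k+1)\theta_k/2=\{M+O(p\rho^q)\}/q .
$$

### 2.2 A sharp threshold

**Theorem 2.1.** *Suppose that Assumption 2.1 holds, $\theta/w\to\infty$ and $\Delta/q\to\infty$. Fix $\epsilon\in(0,1)$. For all large $n$, the following hold with probability at least $1-1/n$.*

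*(i) Suppose $q\max_{i,j}\|\eta_i-\eta_j\|^2\le(1-\epsilon)\theta$. Then after every deletion exactly one segment is longer than a cell. Simultaneously for all $\omega$, the output is either the whole grid or the empty set.*

*(ii) Suppose $qv_{\min}^2\ge(1+\epsilon)\theta$ and $C\gamma^2(p+\Lambda)\le\omega\le\Delta v_{\min}^2/C$, for a large absolute constant $C$. Then the output is exactly $\{\tau_1,\dots,\tau_{m_0}\}$.*

The proof compares the cost of starting a second segment with the cost of carrying the first across a change. Below the threshold, the first deletion is the most expensive of the entire run. Above it, the regimes are completed one at a time. See Appendix B.

**Remark 1.** For a single change, the two conditions on the jump match, including the constant. In case (i), no other stopping rule helps, even one that knows $m_0$. When $m$ candidates remain, all of them lie within $mq$ of the ends of the sample.

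**Remark 2.** For $A_1=-a\mathbf I_p$ and $q=1$, we have $\theta=pa/(1-a^2)$. If $a$ is bounded away from one, the condition $\theta/w\to\infty$ reads $\log n\ll a^2p$. So the failure occurs even for autocorrelations that tend to zero. For fixed $a$, it persists for all sample sizes that are subexponential in $p$.

### 2.3 Positive dependence and general VARs

**Theorem 2.2.** *Suppose that Assumption 2.2 holds, and put $B_0=\sqrt\nu\,\gamma^2(p+\Lambda)$. There is an absolute constant $C$ such that, if*
$$
qv_{\min}^2\ge Cw^2/\mu\qquad\text{and}\qquad CB_0\le\omega\le\Delta v_{\min}^2/C,
$$
*then with probability at least $1-1/n$ we have $\widehat m=m_0$ and $|\check\tau_j-\tau_j|\le CB_0/v_j^2$ for all $j$.*

The proof has two parts. Lemma C.1 shows that a change can be lost only through a long chain of absorptions of short segments. Under Assumption 2.2, the segments in such a chain would have to double in length at each step. Together with Theorem 2.1, this gives the following classification.

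**Corollary 2.1.** *Consider a single change of size $v$. Suppose that, for fixed $C_0$ and $\rho<1$,*
$$
\gamma\le C_0,\qquad|\operatorname{tr}\Gamma_i|\le C_0p\rho^i,\qquad|M|\ge p/C_0 .
$$
*Let $q\to\infty$, $q^2\Lambda=o(p)$ and $\Delta/q\to\infty$, and fix $\epsilon\in(0,1)$. For $C=C(C_0,\rho)$ large, the following hold with probability tending to one.*

*(i) If $M<0$ and $q^2v^2\le(1-\epsilon)|M|$, every penalty returns the whole grid or the empty set.*

*(ii) If $M<0$, $q^2v^2\ge(1+\epsilon)|M|$ and $Cp\le\omega\le\Delta v^2/C$, the output is $\{\tau_1\}$.*

*(iii) If $M>0$, $v^2\ge C\Lambda$ and $Cp\le\omega\le\Delta v^2/C$, then $\widehat m=1$ and $|\check\tau_1-\tau_1|\le Cp/v^2$.*

**Remark 3.** A negative $M$ does not require a negative first autocorrelation. The cyclical model $e_t=e_{t-1}-\tfrac12e_{t-2}+\varepsilon_t$ has first autocorrelation $2/3$, and $M=-8p/5$.

## 3 Screening rolling-window candidates

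SKM slide a window of length $h$ through the sample in steps of $\ell$. Each window contributes one candidate, namely the split $k\in[c^*h,(1-c^*)h]$ that maximizes
$$
\beta_\lambda\bigl(r(1-r)\bigr)\,\mathcal C\bigl((0,k],(k,h]\bigr),\qquad r=\frac kh,\qquad\beta_\lambda(x)=1-\frac{\lambda^2}{(x+\lambda)^2}.\tag{3.1}
$$
Here times are local to the window, $c^*\in(0,1/2)$ is fixed, and $\lambda$ is a ridge parameter (SKM, Lemma B.1). After screening, each $\check\tau_j$ is replaced by a local estimate $\widehat\tau_j$ that lies between
$$
\lfloor\tfrac23\check\tau_{j-1}+\tfrac13\check\tau_j\rfloor\quad\text{and}\quad\lceil\tfrac13\check\tau_j+\tfrac23\check\tau_{j+1}\rceil,\tag{3.2}
$$
where $\check\tau_0=0$ and $\check\tau_{\widehat m+1}=n$. We collect their Assumptions 3.1–3.4 as follows.

**Assumption 3.1.** The ridge parameters are nonnegative and bounded, $\Delta\to\infty$, and adjacent regime lengths have bounded ratios. The ratio $h/\Delta$ is bounded away from $0$ and $1$, and $\ell\le(1-2c^*)h$. Moreover, $\Delta v_{\min}^2\gg p\gamma^2(1+\log m_0)$, and for some sequence $\varrho$,
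$$
\frac{(1+\log m_0)\gamma^2}{v_{\min}^2}\ll\varrho\ll\Delta,\qquad m_0\{\varrho v_{\max}^2+\gamma^2p\log(n\vee p)\}\ll\omega\ll\frac{\Delta v_{\min}^2}{m_0}.
$$

Under this assumption, with probability tending to one, every change has a candidate within distance $\varrho$ (SKM, Proposition 3.1). If the residual sum of squares plus $\omega$ times the number of splits is minimized globally, then (SKM, Proposition 3.2)
$$
P\Bigl\{\widehat m=m_0,\ \max_j|\widehat\tau_j-\tau_j|\le C\gamma^2\Lambda/v_{\min}^2\Bigr\}\to1.\tag{3.3}
$$
The radius in (3.3) is $o(\Delta)$.

### 3.1 Moderate overlap

**Theorem 3.1.** *Suppose that Assumption 3.1 holds and $(h/\ell)\gamma^2(p+\Lambda)=o(\omega)$. The latter condition is automatic if $h/\ell=O(\min\{p,\Lambda\})$. Then backward elimination satisfies $\widehat m=m_0$ and $\max_j|\check\tau_j-\tau_j|=o(\Delta)$ with probability tending to one, and (3.3) holds for its local refinement.*

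The proof is a second application of Lemma C.1: there are too few candidates near a change to form a chain.

**Remark 4.** The later results of SKM on filter estimation and filtered localization use the screening step only through (3.3). They therefore extend as well, under their own additional assumptions. Theorem 3.1 covers the choice $\ell\asymp h$ of SKM's simulations, but not their data-driven rules for $h$ and $\omega$.

### 3.2 A counterexample under heavy overlap

**Theorem 3.2.** *Fix $c^*\in(0,1/2)$ and $\lambda>0$, and let $\Lambda^{10}\le p\le n^{1/3}$. There are models with $d=1$ and $A_1=-\mathbf I_p/2$ for which Assumption 3.1 holds with $\ell=1$, $h=p^2$ and ridge parameter $\lambda$ in every rolling window, and which have the following property. For every penalty allowed by Assumption 3.1, with probability tending to one:*

*(i) some true change has no $\check\tau_j$ within distance $\Delta/2$;*

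*(ii) either $\widehat m\ne m_0$ or $\max_j|\widehat\tau_j-\tau_j|>\Delta/4$.*

Thus the probability in (3.3) tends to one for the global minimizer and to zero for backward elimination.

The argument differs from that of Theorem 2.1, because each regime now starts with a long segment of its own. Two such segments approach a change from opposite sides, and meet at an observation with a large error, which may be far from the change. A segment that overshoots has its mean displaced. We arrange for the displaced mean to pass through the mean of the preceding regime, so that a *different* change is deleted. See Appendix D.

**Remark 5.** The choice $p=\lceil\Lambda^{10}\rceil$ gives $h/\ell\asymp\Lambda^{20}$. So for $p\ge\Lambda$, the guarantee always holds at overlap $O(\log n)$ and can fail at overlap of order $(\log n)^{20}$. We have not optimized the exponent.

## 4 Conclusion

In high dimensions, serial dependence affects the order in which backward elimination merges segments. When it favors long segments, a dense set of candidates can make the algorithm lose changes that the global minimizer finds. Limiting the overlap of the rolling windows restores the guarantees of SKM.

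Our results are asymptotic and assume Gaussian errors. The grid results place the changes on the grid, and Corollary 2.1 excludes $M=o(p)$. The exact critical overlap between Theorems 3.1 and 3.2 remains open.

# Appendix

Appendix A constructs one event on which all costs are controlled. Appendix B proves the sharp threshold, Appendix C the consistency results, and Appendix D the counterexample.

## A Conventions for the proofs

Constants $c,C$ may change from line to line. They are absolute, except that they may depend on the fixed constants in the hypotheses of the result being proved.

For $x\in\mathbb R^n$, write $e(x)=\sum_tx_te_t$ and $\eta(x)=\sum_tx_tEy_t$. For adjacent intervals $I,J$ of lengths $a,b$, define the unit vector
$$
\psi=\sqrt{ab/(a+b)}\,(\mathbf 1_J/b-\mathbf 1_I/a).
$$
Then $\mathcal C(I,J)=\|\eta(\psi)+e(\psi)\|^2$. The *signal cost* $s(I,J)=\|\eta(\psi)\|^2$ is the increase in the residual sum of squares of the noiseless series. We call the pair *pure* if $I\cup J$ lies in one regime, in which case $s=0$. Taking expectations in
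$$
\|e(\psi)\|^2=a\|\bar e_I\|^2+b\|\bar e_J\|^2-(a+b)\|\bar e_{I\cup J}\|^2
$$
gives (1.2).

Let $\mathcal X$ consist of all sums and differences of two vectors, each of which is zero, a contrast $\psi$, or $\mathbf 1_I/|I|$ for an interval $I$.

**Lemma A.1.** *There is an event $\mathcal E$ of probability at least $1-1/n$ on which, for all $x,x'\in\mathcal X$ and all contrasts $\psi$,*
$$
\begin{aligned}
|\langle e(x),e(x')\rangle-E\langle e(x),e(x')\rangle|&\le Cw\|x\|\|x'\|,\\
|\langle\eta(\psi),e(x)\rangle|&\le C\gamma\sqrt\Lambda\,\|\eta(\psi)\|\|x\|.
\end{aligned}\tag{A.1}
$$
*Put $W=C'w$ with $C'$ large, and $U=\gamma^2p+W$. On $\mathcal E$ we also have $\|e(x)\|^2\le U\|x\|^2$ for $x\in\mathcal X$, and for every adjacent pair,*
$$
|\mathcal C-\kappa-s|\le C(w+\sqrt{sw})\le s/2+W,\tag{A.2}
$$
$$
s/2-U\le\mathcal C\le3s/2+U.\tag{A.3}
$$

*Proof.* Since $\sum_{i\in\mathbb Z}\|\Gamma_i\|\le\gamma^2$, the stacked errors have covariance of norm at most $\gamma^2$. In particular $E\|e(x)\|^2\le\gamma^2p\|x\|^2$, and $0\le\kappa\le\gamma^2p$.

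The matrix of the quadratic form $\langle e(x),e(x')\rangle$ has operator norm at most $\|x\|\|x'\|$ and Frobenius norm at most $\sqrt p\|x\|\|x'\|$. By the Hanson–Wright inequality (Rudelson and Vershynin, 2013), the form deviates from its mean by more than $C\gamma^2\|x\|\|x'\|(\sqrt{pz}+z)$ with probability at most $2e^{-z}$. The second line of (A.1) is a Gaussian tail bound. There are polynomially many choices of $x,x',\psi$, so we take $z=C\Lambda$ and apply a union bound.

Expanding the square in $\mathcal C$ and using $\gamma^2\Lambda\le w$ gives (A.2), and (A.3) follows. ∎

From now on we work on $\mathcal E$. Its bounds hold for all intervals, so they apply to the segments chosen by the algorithm.

## B The threshold on a regular grid

### B.1 Proof of Proposition 2.1

From $\varphi(k)=\operatorname{tr}\Gamma_0+2\sum_{1\le i<k}(1-i/k)\operatorname{tr}\Gamma_i$ we obtain
$$
\varphi(k+1)-\varphi(k)=\frac2{k(k+1)}\sum_{i=1}^ki\operatorname{tr}\Gamma_i .
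$$
For symmetric $A_1$, we have $\operatorname{tr}\Gamma_i=\sum_aa^i/(1-a^2)$, where the sum is over the eigenvalues. The partial sums of $1-2+3-\cdots$ up to $k$ terms are at most $(k+1)/2$ in absolute value. So for $a\in(-1,0]$, Abel summation gives $|\sum_{i\le k}ia^i|\le|a|(k+1)/2$, and hence $|\theta_k|\le\theta/k$. For $a\in[0,\rho]$, we have $a\le\sum_{i\le k}ia^i\le a/(1-\rho)^2$. This proves (i).

For (ii), write
$$
\varphi(m)=\sum_{i\in\mathbb Z}\operatorname{tr}\Gamma_i-\frac{2M}m+\frac2m\sum_{i>m}(i-m)\operatorname{tr}\Gamma_i .
$$
The last term is $O(p\rho^m/m)$. Take $m=kq$ and $m=(k+1)q$, and use $k\rho^{kq}\le C\rho^q$. ∎

### B.2 Proof of Theorem 2.1

We measure lengths in cells, and write $\varphi_k=\varphi(kq)$, $\kappa_{a,b}=\kappa(aq,bq)$ and $N=\Delta/q$. Then $\kappa_{k,1}=\varphi_1+\theta_k$. Since $w=o(\theta)$, (A.2) gives, uniformly,
$$
\mathcal C=\kappa+s+o(\theta+s).\tag{B.1}
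$$
In particular, merging two cells always costs at least $\varphi_1+\theta-o(\theta)$.

*Part (i).* Suppose that exactly one segment $I$ has $k\ge2$ cells, and that $I$ is not the whole sample. We claim that $I$ has a neighboring cell for which
$$
\kappa+s\le\varphi_1+\theta-\epsilon\theta/4.\tag{B.2}
$$
The average mean of $I$ lies in the convex hull of the $\eta_j$, so $s\le(1-\epsilon)\theta$ for either neighbor. If $k\ge2/\epsilon$, then $\theta_k\le\epsilon\theta/2$ and (B.2) follows.

If $k<2/\epsilon$, then $k<N$, so $I$ meets at most two regimes. One of them contains at least half of $I$, and also a cell adjacent to $I$. For that cell, $s\le qv_{\max}^2/4\le\theta/4$. Since $\theta_k\le\theta/2$, (B.2) follows again.

By (B.1) and (B.2), extending $I$ is cheaper than every merge of two cells, including the first deletion of the run. By induction, each later step extends $I$ and costs less than the first step. So a given penalty either prevents the first deletion or permits them all.

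*Part (ii).* Call a regime *untouched* if it consists of single cells, and *complete* if it is one segment. Call it *partial* if it is not complete and consists of one segment of $k\ge2$ cells together with single cells. We show by induction that all true changes remain, that every regime is of one of these types, and that at most one is partial.

Suppose that some regime is not complete. Let $k$ be as above if there is a partial regime, and let $k=1$ otherwise. Then a pure deletion is available at cost $\varphi_1+\theta_k+o(\theta)$, and this cost is at most $U\le\omega$. If $k\ge2$, then $\theta_k\le\theta/2$, so it is cheaper than merging two cells. It remains to show that deleting a true change costs more.

If the segments next to a true change have $a$ and $b$ cells, then by (B.1) its cost is at least $T-o(\theta)$, where
$$
T=\kappa_{a,b}+(1+\epsilon/2)\,\theta\,\frac{ab}{a+b}.
$$
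Each of the two segments is a cell, the long segment of the partial regime, or a complete regime. Up to symmetry there are five cases.

1. For two cells, $T\ge\varphi_1+\theta+\theta/2$.
2. For the partial segment and a cell, $T\ge\varphi_1+\theta_k+2\theta/3$.
3. For a complete regime and a cell, $T\ge\varphi_1-\theta/N+(1+\epsilon/2)(1-1/N)\theta\ge\varphi_1+\theta+\epsilon\theta/4$.
4. For two complete regimes, (A.3) gives $\mathcal C\ge\Delta v_{\min}^2/4-U>\omega$.
5. For the partial segment and a complete regime of $b\ge N$ cells, we show next that $T\ge\varphi_1+\theta_k+\theta/4$.

In the last case, put $m=\min(k,b)\ge2$, $m'=\max(k,b)$ and $\mathcal H_m=\sum_{i\le m}1/i$. We have
$$
\kappa_{k,1}-\kappa_{k,b}=\sum_{i=1}^k\theta_i-\sum_{i=b}^{b+k-1}\theta_i=\sum_{i=1}^{b-1}\theta_i-\sum_{i=k+1}^{k+b-1}\theta_i .
$$
Using the first form if $k\le b$ and the second otherwise, this is at most $\theta(\mathcal H_m+m/m')$. So it suffices to show that
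$$
\frac{mm'}{m+m'}-\mathcal H_m-\frac m{m'}\ge\frac14 .
$$
For $m\ge10$, the left side is at least $m/2-\mathcal H_m-1\ge1$. For $2\le m\le9$, it is at least $m-\mathcal H_m-(m^2+m)/m'\ge1/2-90/N$, which suffices for large $n$.

In every case the true change costs more than the pure deletion. The induction therefore continues until all regimes are complete, and the algorithm then stops by case 4. ∎

## C Consistency in the absence of chains

We first prove a deterministic lemma for an arbitrary candidate set, and then apply it twice.

### C.1 Chains

Fix $B\ge1024U$, and put $D_j=B/v_j^2$ and $L_j=128U/v_j^2$. A *right chain* at $\tau_j$ is a sequence of steps, not necessarily consecutive, in which the segment $I$ containing $\tau_j$ and $\tau_j+1$ absorbs adjacent segments $J_1,\dots,J_k$ on its right, one after another, such that:

- $|I|>D_j/2$, $|J_i|\le L_j$ and $s(I,J_i)\ge|J_i|v_j^2/32$ at each of these steps;
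- the right end of $I$ is at most $\tau_j+D_j/2$ before the first step, and first exceeds $\tau_j+D_j$ at the last step.

Left chains are defined symmetrically. The segments $J_i$ of a chain have total length greater than $D_j/2$.

**Lemma C.1.** *Let $CB\le\omega\le\Delta v_{\min}^2/C$ for a large absolute constant $C$. Suppose that each $\tau_j$ initially has a candidate within distance $D_j/2$, and that the run contains no chain. Then on $\mathcal E$ we have $\widehat m=m_0$ and $|\check\tau_j-\tau_j|\le B'/v_j^2$ for all $j$, where $B'=27^4B$.*

*Proof.* Let $r_j$ be the distance from $\tau_j$ to the nearest current candidate. We show that $r_jv_j^2\le B'$ for all $j$ throughout the run. This bound implies $r_j<\Delta/4$.

*Reduction to one change.* Assume that the bound holds now. Let $s_j$ be the signal cost computed from the one-jump signal that equals $\eta_j$ up to $\tau_j$ and $\eta_{j+1}$ afterwards. Consider a candidate within $\Delta/4$ of $\tau_j$, with adjacent segments $I,J$.

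The segment $J$ can extend past $\tau_{j+1}$ by at most $r_{j+1}$ points, and only if $|J|\ge\Delta/2$. So the averages over $J$ of the true signal and the one-jump signal differ by at most
$$
\frac{B'}{v_{\min}|J|}\,\mathbf 1\{|J|\ge\Delta/2\}\le\frac{v_{\min}}{24}.\tag{C.1}
$$
The same holds for $I$. Consequently
$$
(\sqrt s-\sqrt{s_j})^2\le\chi:=\frac{8B'^2}{\Delta v_{\min}^2}\le\frac B{56}.\tag{C.2}
$$
We also note that the residual sum of squares of the one-jump signal lies between $r_jv_j^2/2$ and $r_jv_j^2$, and that a deletion increases it by $s_j$.

*First phase.* This phase lasts while some pure pair exists. Each executed deletion then costs at most $U\le\omega$, and so has $s\le4U$ by (A.3). We claim that $r_j\le D_j$ for all $j$ up to the end of the phase.

Suppose that the claim first fails for the change $\tau=\tau_j$. Let $a$ and $b$ be the distances from $\tau$ to the nearest segment boundaries weakly to its left and right. Consider the first step after which $\min(a,b)>D_j/2$. If this step deletes $\tau$ itself, then (C.1) gives $s\ge(D_j/4)(11v_j/12)^2>4U$, which is impossible. So we may assume that $a>D_j/2$ already, and that the step increases $b$.

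Consider this step and the later steps that increase $b$, until $b>D_j$. In each, a segment $I=(\tau-a,\tau+b]$ with $a>D_j/2$ and $b\le D_j$ absorbs a segment $J$. At least one third of $I$ precedes the change, so by (C.1) the average means of $I$ and $J$ differ by at least $v_j/3-v_j/12=v_j/4$. Hence
$$
4U\ge s\ge\min(|I|,|J|)\,v_j^2/32 .
$$
Since $|I|>D_j/2>L_j$, the minimum is $|J|$, and $|J|\le L_j$. These steps form a chain, which is a contradiction.

*Second phase.* When no pure pair remains, each interval $(\tau_j,\tau_{j+1})$ contains at most two candidates. So at most five candidates lie within $\Delta/4$ of any $\tau_j$.

Suppose that a step increases $r_j$ from $r$ to $r'$ by deleting the nearest candidate $x$. If no other candidate lies within $\Delta/4$ of $\tau_j$, then $s_j(x)\ge\Delta v_j^2/8-B'$. By (C.2) and (A.3), the cost of $x$ is then at least $\Delta v_j^2/64>\omega$, so the step cannot occur.

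There is therefore another candidate $x'$ within $\Delta/4$ of $\tau_j$. Deleting $x'$ would leave $r_j$ unchanged, so $s_j(x')\le rv_j^2$. Since $x$ was preferred to $x'$, (A.3) gives $s(x)\le3s(x')+4U$. Applying (C.2) to both candidates, we obtain $s_j(x)\le12rv_j^2+14\chi+8U$. Hence
$$
r'v_j^2\le2\{rv_j^2+s_j(x)\}\le26\,rv_j^2+B .
$$
This happens at most four times for each $j$, so $r_jv_j^2\le B'$ throughout.

*Termination.* Designate a nearest candidate for each change. If any other candidate remains, the segment created by deleting it lies between two consecutive designated candidates or sample ends. Its signal cost is thus at most $2B'$, and its cost is at most $3B'+U\le\omega$. So the algorithm stops only when exactly the designated candidates remain. ∎

### C.2 Proof of Theorem 2.2

Take $B=1024\sqrt\nu\,U$. The true changes are candidates, so it suffices to exclude chains. Consider a right chain at $\tau_j$ and the step that absorbs $J_i$, where $i<k$. Let $J'$ be the segment following $J_i$ at that time. Then $J'\subseteq J_{i+1}$, and the pair $(J_i,J')$ is pure. Let $I,J_i,J'$ have $a,b,b'$ cells.

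The algorithm preferred $(I,J_i)$ to $(J_i,J')$, so (A.2) gives
$$
\kappa_{a,b}-\kappa_{b,b'}+bqv_j^2/64\le2W.\tag{C.3}
$$
By Assumption 2.2, $\varphi_{m+b}-\varphi_m$ lies between $2\mu b/\{m(m+b)\}$ and $\nu$ times that value. Also $a/b\ge D_j/(2L_j)=4\sqrt\nu$. If $b'\le2b$, it follows that
$$
\kappa_{a,b}-\kappa_{b,b'}=(\varphi_{b+b'}-\varphi_{b'})-(\varphi_{a+b}-\varphi_a)\ge\frac\mu{3b}-\frac{2\nu\mu b}{a^2}\ge\frac\mu{6b}.
$$
By the arithmetic–geometric mean inequality, the left side of (C.3) is then at least $2(\mu qv_j^2/384)^{1/2}$. This exceeds $2W$ by hypothesis, a contradiction.

Hence $|J_{i+1}|>2|J_i|$ for all $i<k$. The total length of the chain is then less than $2L_j<D_j/2$, which is impossible. Left chains are symmetric, and Lemma C.1 applies. ∎

### C.3 Proof of Corollary 2.1

Here $w\asymp\sqrt{p\Lambda}$, and Proposition 2.1(ii) gives $-k(k+1)\theta_k/2=(1+o(1))M/q$ uniformly in $k$.

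If $M<0$, then $\theta=(1+o(1))|M|/q\gg w$. For $k\ge2$ we have $0<\theta_k\le(2+o(1))\theta/\{k(k+1)\}\le\theta/k$. So Theorem 2.1 applies with $\epsilon/2$ in place of $\epsilon$.

If $M>0$, Assumption 2.2 holds with $\mu=M/(2q)$ and $\nu=4$. Then $w^2/\mu\le Cq\Lambda$, and Theorem 2.2 applies. ∎

### C.4 Proof of Theorem 3.1

Each window contributes one candidate, and $h\asymp\Delta$. So at most $K=Ch/\ell$ candidates lie within $\Delta/4$ of any change. Take
$$
B=1024(K+1)U+2\varrho v_{\max}^2 .
$$
By hypothesis, $B\ll\omega\ll\Delta v_{\min}^2$. With probability tending to one, each $\tau_j$ has a candidate within $\varrho\le D_j/2$. A chain would delete at least $D_j/(2L_j)>K$ candidates within $D_j\le\Delta/4$ of $\tau_j$, so none exists. Lemma C.1 gives $\widehat m=m_0$, with errors at most $B'/v_{\min}^2=o(\Delta)$.

SKM's proof of (3.3) uses the selector only through these two properties, which are their Theorem E.1 and Lemma E.3. Its other probability bounds are uniform over deterministic intervals. So (3.3) holds for backward elimination.

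Finally, if $h/\ell=O(\min\{p,\Lambda\})$, then $(h/\ell)\gamma^2(p+\Lambda)=O(\gamma^2p\Lambda)=o(\omega)$. ∎

## D The counterexample

We define the model, describe the candidate set, and find a part of the sample where the largest errors fall in a prescribed order. We then follow the algorithm on that part. All statements are for large $n$.

### D.1 The model

Put
$$
\Delta=2h=2p^2,\qquad v=p^{1/8},\qquad G=\sqrt{p\Lambda},\qquad K=100/c^*,\qquad R=\lfloor c^*h/3\rfloor .
$$
All means are multiples of one unit vector, and we identify them with real numbers. A *spacer* is a regime with mean $G$. A *triple* consists of three consecutive regimes with means $v,0,Kv$. Each of these regimes has length $\Delta$.

The sample begins with $\lceil\Lambda\rceil$ triples alternating with spacers, with a spacer first and last. The rest is filled by regimes with means alternately $0$ and $G$ and lengths $\Delta,2\Delta,4\Delta,\dots$, the last one being extended to end at $n$. We call the changes inside triples *small* and the others *large*.

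Here $\gamma=2$, $m_0\asymp\Lambda$, $v_{\min}=v$ and $v_{\max}=G$. Assumption 3.1 holds with $\varrho=1$ and $p\Lambda^2\ll\omega\ll p^{9/4}/\Lambda$. We use only $p\ll\omega\ll\Delta v^2$, which holds for every admissible penalty. Also $w\asymp\sqrt{p\Lambda}$, $U\asymp p$, and
$$
\varphi(k)=p\Bigl\{\frac49+\frac{16}{27}\cdot\frac{1-(-1/2)^k}k\Bigr\}.\tag{D.1}
$$
In particular, $\varphi(1)=4p/3$, $\kappa(1,1)=2p$, and $4p/9\le\varphi(k)\le2p/3$ for $k\ge2$. We call a segment *long* if its length is at least $\sqrt p$, and a *singleton* if its length is one.

### D.2 The candidate set

**Lemma D.1.** *On $\mathcal E$, every integer within distance $R$ of a true change is a candidate, and every regime of a triple contains a long initial segment.*

*Proof.* Consider a window containing a change $\tau$ with jump $\delta$, where $\|\delta\|\ge v$. Let $j$ of its observations precede the change, and put $k_0=\lceil c^*h\rceil$. In local time, let $Z_k=\bar y_{(0,h]}-\bar y_{(k,h]}$. The criterion (3.1) equals $hf(k/h)^2\|Z_k\|^2$, where
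$$
f(r)^2=\beta_\lambda\bigl(r(1-r)\bigr)\,(1-r)/r .
$$
Since $\beta_\lambda(x)$ increases and $\beta_\lambda(x)/x$ decreases, the quantity $\alpha=x\beta_\lambda'(x)/\beta_\lambda(x)$ lies in $[0,1]$. Hence
$$
(\log f)'(r)=\frac{\alpha(1-2r)-1}{2r(1-r)}\le-1.\tag{D.2}
$$
For admissible $k\ge j$, we have $Z_k=-(j/h)\delta+\zeta_k$, where $\zeta_k=\bar e_{(0,h]}-\bar e_{(k,h]}$. With $m=k-k_0$, Lemma A.1 gives
$$
\|\zeta_k\|\le C\sqrt{p/h},\qquad\|\zeta_k-\zeta_{k_0}\|\le\frac{C\sqrt{pm}}h,\qquad|\langle\delta,\zeta_k-\zeta_{k_0}\rangle|\le\frac{C\|\delta\|\sqrt{m\Lambda}}h.\tag{D.3}
$$

*Consecutive candidates.* Let $c^*h/2\le j\le k_0$. Then $\|Z_{k_0}\|\ge c\|\delta\|$, and for $m\ge1$,
$$
\|Z_k\|^2-\|Z_{k_0}\|^2\le\frac{C\|\delta\|\sqrt{m\Lambda}}h+\frac{Cp\sqrt m}{h^{3/2}}=o\Bigl(\frac{\|\delta\|^2m}h\Bigr),
$$
because $v^2\gg\Lambda$ and $p/\sqrt h=1$. By (D.2), the maximizer is $k_0$, which is the date $\tau-j+k_0$. As $j$ varies, these dates include all integers in $[\tau,\tau+R]$. The left side of $\tau$ is symmetric.

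*A long segment.* Put $\epsilon=(1/2-c^*)/3$ and
$$
X=\bigl(\tau+(c^*+\epsilon)h,\ \tau+(1/2-\epsilon)h\bigr],
$$
an interval of length $\epsilon h$. A window whose candidate lies in $X$ either contains $\tau$, or starts after $\tau$ and contains no change.

In the second case, (A.2) and (D.1) give $\mathcal C=4p/9+o(p)$ at every admissible split. Since $\lambda>0$, the weight in (3.1) has its unique maximum at $r=1/2$. So the candidate is within $o(h)$ of the center of the window, and lies to the right of $X$.

In the first case, suppose $j\ge j_1:=C_1\sqrt{ph}/v$. By (D.3), $\|Z_k\|$ is within a factor $1\pm C/C_1$ of $j\|\delta\|/h$ for all admissible $k\ge j$. For $C_1$ large, (D.2) shows that the maximizer is at most $\max(j,k_0)+\epsilon h/2$. So the candidate lies to the left of $X$.

Thus $X$ contains at most $j_1$ candidates. Some initial segment meeting $X$ therefore has length at least $ch/j_1\ge cp^{5/8}\ge\sqrt p$. It lies in the regime following $\tau$, because both ends of that regime are candidates. ∎

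### D.3 The largest errors

Put $H_t=\|e_t\|^2$ and $z=p^{1/3}$. For a triple with small changes $\tau<\tau'$, we will choose intervals
$$
\begin{aligned}
F_1&\subset(\tau-\tfrac34R,\tau-\tfrac14R],&F_2&\subset(\tau+\tfrac14R,\tau+\tfrac34R],\\
F_3&\subset(\tau'-\tfrac34R,\tau'-\tfrac14R],&F_4&\subset(\tau'+\tfrac14R,\tau'+\tfrac34R].
\end{aligned}
$$
Given levels $u_1<u_2<u_3$, call the triple *ordered* if $H_t\le u_1$ at all its times outside these intervals, and
$$
\max_{F_1}H_t,\ \max_{F_2}H_t\in(u_1+z,u_2],\qquad\max_{F_3}H_t\in(u_2+z,u_3],\qquad\max_{F_4}H_t>u_3+z .
$$

**Lemma D.2.** *There are deterministic intervals $F_i$ and levels $u_i\in[4p/3,4p/3+W]$ such that, with probability tending to one, some triple is ordered.*

*Proof.* Cover each triple by blocks of length $N=\lfloor R/8\rfloor$, alternating with gaps of length $g=\lceil3\Lambda\rceil$. The last block may extend into the next spacer. Each triple has a bounded number of blocks, and each $F_i$ can be chosen to be a block. Let $u_1,u_2,u_3$ be the quartiles of the maximum of $H_t$ over a block.

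The process $e_t$ is Markov. So the mutual information between its past up to time $t$ and its future from time $t+g$ is $-(p/2)\log(1-4^{-g})$. By Pinsker's inequality, any collection of stretches of the sample that are at least $g$ apart is within $n\sqrt p\,2^{-g}=o(1)$ of independence in total variation.

Let $\pi=P(H_t>u_1)$. A block contains $\lfloor N/g\rfloor$ times that are $g$ apart, so $1/4\le(1-\pi)^{\lfloor N/g\rfloor}+o(1)$. This gives $\pi\le Cg/N$. There are $O(\Lambda g)$ times in gaps, so with probability tending to one they all have $H_t\le u_1$. Since $H_t$ is distributed as $\frac43\chi_p^2$ and $\pi\to0$, we have $u_1\ge4p/3$. Lemma A.1 gives $u_3\le4p/3+W$.

The $\chi_p^2$ density has logarithmic derivative $-(x-p+2)/(2x)$, which is $O(w/p)$ for $p\le x\le p+Cw$. So at any such $x$, the density is at most $Cw/p$ times the probability of $[x,x+p/w]$. The probability that a block maximum lies in $(u_i,u_i+z]$ is therefore at most
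$$
N\cdot z\cdot C(w/p)\pi\le C\Lambda^{3/2}p^{-1/6}\to0 .
$$
Each block thus meets its requirement with probability $1/4-o(1)$. For independent blocks, each triple would meet all its block requirements with probability bounded away from zero. The number of triples diverges, and the lemma follows. ∎

### D.4 Backward elimination on an ordered triple

**Lemma D.3.** *On $\mathcal E$, no large change is deleted, and no candidate inside a spacer survives. In an ordered triple at most one interior candidate survives, and it lies within distance $R$ of $\tau'$.*

*Proof.* The large changes are candidates by Lemma D.1. Suppose that all are still present, and let $J$ be the shorter segment next to one of them. By (A.3), deleting that change costs at least $|J|G^2/16-U$. If the other end of $J$ is a large change or an end of the sample, then $|J|\ge\Delta$ and this cost exceeds $\omega$. Otherwise, deleting the other end of $J$ costs at most $\frac32|J|(Kv)^2+U$, which is smaller. So no large change is deleted. Pure pairs cost at most $U\le\omega$, so no candidate inside a spacer survives.

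It follows that each triple evolves by backward elimination on its own data. Inside a triple we have three estimates.

- **(a)** Merging two singletons costs at least $2p-o(p)$.
- **(b)** Merging a long segment with a singleton $\{t\}$ costs $H_t+o(z)=4p/3+o(p)$.
- **(c)** Merging a long segment with a segment of length at least two costs at most $2p/3+o(p)$, provided that $s=o(p)$.

Estimates (a) and (c) follow from (A.2) and (D.1). For (b), let the long segment have length $a$, and choose the sign of $\psi$ so that $\|\psi-\mathbf 1_{\{t\}}\|\le2/\sqrt a$. We have
$$
\|e(\psi)\|^2-H_t=\langle e(\psi-\mathbf 1_{\{t\}}),\,e(\psi+\mathbf 1_{\{t\}})\rangle .
$$
Its mean is $\varphi(a)-\varphi(a+1)=O(1)$. By (A.1), its fluctuation is $O(w/\sqrt a)=O(p^{1/4}\sqrt\Lambda)$. The signal and cross terms contribute $O(v^2+v\sqrt\Lambda)$. All these quantities are $o(z)$, because $p\ge\Lambda^{10}$.

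Now consider an ordered triple. For $i=1,2,3$, let $T_i$ be the first time at which every deletion in the triple costs more than $u_i+z/2$. These times are reached, since $u_3+z/2\le\omega$. Let $t_i$ maximize $H_t$ over $F_i$.

By (a), no two singletons merge before $T_3$. So until then, every segment other than a singleton contains an initial segment that is not a singleton. By Lemma D.1, that initial segment lies outside $(\tau-R,\tau+R]$ and $(\tau'-R,\tau'+R]$. In particular, any segment other than a singleton that meets or adjoins some $F_i$ is long. By (b), the points $t_1,\dots,t_4$ are therefore singletons at time $T_1$. Likewise $t_3$ and $t_4$ are singletons at time $T_2$, and $t_4$ is a singleton at time $T_3$.

*Time $T_1$.* All points from $t_1$ to $t_2$, and from $t_3$ to $t_4$, are singletons. So every segment lies within one regime. Let $I_1,I_2,I_3$ be the segments containing the long initial segments of the three regimes. Their neighbors in the triple lie in the same regimes as they do. By (c) these neighbors are singletons, and by (b) they have $H_t>u_1$, so they belong to the sets $F_i$.

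Hence $I_1$ runs from the start of the triple to $F_1$, $I_2$ from $F_2$ to $F_3$, and $I_3$ from $F_4$ to the end. All other segments are singletons. By (a) and (b), every later deletion involves one of these long segments, and the algorithm does not stop while a singleton remains.

*Time $T_2$.* The points between $I_1$ and $I_2$ have $H_t\le u_2$, so by (b) they have all been absorbed. Suppose, for a contradiction, that $I_1$ and $I_2$ do not merge before $T_3$. Then $I_1$ is unchanged from $T_2$ to $T_3$. Since $R\le\Delta/12$, its average mean lies in $[11v/13,\,v]$. At time $T_2$, the segment $I_2$ ends before $t_3$, so its average mean is at most $vR/(\Delta-2R)\le v/10$.

*Time $T_3$.* The right neighbor of $I_2$ is a singleton with $H_t>u_3$, so it lies in $F_4$. Thus $I_2$ contains at least $R/5$ points with mean $Kv$. Its average mean is at least $KvR/(10\Delta)>v$.

Each absorption changes the average mean of $I_2$ by at most $Kv/h$. So at some moment between $T_2$ and $T_3$, the average means of $I_1$ and $I_2$ differ by at most $Kv/h$. At that moment
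$$
s(I_1,I_2)\le2\Delta(Kv/h)^2=o(1).
$$
By (c), merging $I_1$ and $I_2$ costs at most $2p/3+o(p)$. This is less than $u_3$, and by (a) and (b) it is less than the cost of every other deletion in the triple. So the merge is executed before $T_3$, a contradiction.

Thus $I_1$ and $I_2$ merge. The remaining singletons all lie within distance $R$ of $\tau'$. They are eventually absorbed, which leaves at most one interior candidate. ∎

### D.5 Completing the proof of Theorem 3.2

With probability tending to one, $\mathcal E$ holds and some triple is ordered. By Lemma D.3, the first small change of that triple has no surviving candidate within $\Delta-R>\Delta/2$. This proves (i).

For (ii), suppose that $\widehat m=m_0$ and $|\widehat\tau_j-\tau_j|\le\Delta/4$ for all $j$. By Lemma D.3, the ends of any spacer other than the first are consecutive screened points. Write them as $\check\tau_i=\tau_j$ and $\check\tau_{i+1}=\tau_{j+1}$. By (3.2),
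$$
\widehat\tau_k\ge\tau_j+\Delta/3-1\quad(k>i),\qquad\widehat\tau_k\le\tau_{j+1}-\Delta/3+1\quad(k\le i).
$$
The first inequality forces $j\le i$, and the second forces $j+1>i$. So $i=j$. For the first spacer, $\check\tau_1=\tau_1$ directly.

The screened and true indices therefore agree at both ends of every triple. Each triple must then contain exactly two interior screened points, which contradicts Lemma D.3. ∎
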